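\documentclass[a4paper,onecolumn,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper,total={160mm,250mm}]{geometry}
\usepackage[skip=2.5mm,indent=5mm]{parskip}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\he}{\hat{\mathbf{e}}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\Pf}{P_{\mathrm{fail}}}

\begin{document}

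\title{Precision and Error-Correcting Radius of Renormalisation Decoders for Kitaev's Toric Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rozendaal and Z\'emor found fractal errors of sublinear weight that defeat a renormalisation decoder for the toric code, and suggested that this weakness is inherent to renormalisation. We show that it is governed by the precision of the decoder. For a code of distance $d=2^k$, consider all decoders that sweep once from the finest scale to the coarsest, using arbitrary rules of a fixed range and $b$ bits per cell. We prove that every such decoder fails on an error of weight at most $2d^{1-\gamma}$, where $\gamma=2^{-O(b)}$. For fixed $b$, its failure probability at any fixed bit-flip rate decays no faster than a stretched exponential in $d$. Conversely, when $b$ and the range exceed suitable constants, we construct decoders whose error-correcting radius, and whose error exponent below a constant noise rate, are at least of order $d^{1-2^{-b/4}}$. Consequently, $\Theta(\log\log d)$ bits per cell are necessary and sufficient for a renormalisation decoder of this kind to have linear radius, and also for it to suppress weak noise exponentially in $d$.
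\end{abstract}

\section{Introduction}
\label{sec:introduction}

A quantum memory built on Kitaev's toric code \cite{K03,DKLP02} is only as reliable as its decoder. Minimum Weight Perfect Matching corrects every error of weight less than half the minimum distance $d$, and at a small enough error rate $p$ it fails with probability $p^{\Omega(d)}$ \cite{DKLP02}. It does so by solving a global optimisation problem. The renormalisation decoders of Duclos-Cianci and Poulin \cite{DP10a,DP10b,DP14} use only local computations. They repeatedly replace the torus by a coarser one, each new cell being described by a few numbers computed from the cells around it, and they finish after $\log_2 d$ parallel stages.

Rozendaal and Z\'emor \cite{RZ} asked what this simplicity costs in the worst case. For a particular hard-decision renormalisation decoder, they showed that the \emph{error-correcting radius}, the weight up to which all errors are corrected, lies between constant multiples of $d^{\log_2(6/5)}$ and $d^{1/2}$. They also argued that no renormalisation decoder should have a linear radius. Their evidence consists of fractal errors for deterministic hard-decision decoders that send an isolated syndrome vertex to the nearest corner of its block. This leaves out the decoders of Duclos-Cianci and Poulin, which pass soft information from each scale to the next. Is the loss of distance caused by renormalisation itself, or can soft information prevent it? If it can, how much is needed?

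We answer these questions for decoders that sweep once from fine to coarse scales with rules of bounded range $r$, keeping $b$ bits per cell (Definition~\ref{def:decoder}). The rules and the meaning of the bits are arbitrary. For fixed $r\geq 6$ and all $b$ larger than a constant, we prove that the best possible radius is, up to constant factors,
\[ d^{\,1-2^{-\Theta(b)}}. \]
The same expression gives the best possible exponent of $p$ in the failure probability on a bit-flip channel with $p$ below a constant.

The upper bound on the radius, Theorem~\ref{thm:obstruction}, confirms the prediction of \cite{RZ} for every decoder of bounded precision in this class, including those that run a bounded number of rounds of belief propagation at each scale. It shows more: \emph{every} error pattern is within sublinear distance of a wrongly decoded one. Fractal errors therefore rule out exponential suppression at every fixed error rate, and not just in the limit $p\to0$.

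On the other hand, the prediction fails as soon as the precision may grow like $\log\log d$. We describe a variant of the decoder of \cite{RZ} that keeps one floating-point counter per cell and corrects every error of weight at most $d/58$ (Theorem~\ref{thm:radius}). By preceding it with a local matching step and resetting its counters at prescribed scales, we obtain the whole trade-off (Theorem~\ref{thm:stochastic}). With $O(\log\log d)$ bits per cell, the resulting decoder fails with probability $p^{\Omega(d)}$ under any sufficiently weak local stochastic noise. It takes $O(n)$ table look-ups and parallel time $O(\log n)$, where $n$ is the code length. All results hold, with other constants, on a torus of any fixed dimension.

Fractal errors are known for several other specific decoders \cite{W15,HLW15,L25,YLY26}. The threshold theorems for the clustering decoder of Bravyi and Haah \cite{BH13} and for the local decoders of \cite{L25,SBL26} give stretched-exponential bounds. The union-find decoder \cite{DN21} has full radius and a threshold \cite{YLY26}, but it manipulates clusters of unbounded size. Parallel speed alone is known to be compatible with exponential suppression: matching can be run in polylogarithmic depth \cite{TY25,B26}, and Scavino Alfaro \cite{S26} obtains logarithmic delay by combining local corrections with a global majority vote. That work also bounds the communication between two modules that share a code. To our knowledge, neither an obstruction valid for arbitrary renormalisation rules, nor a bounded-range renormalisation decoder with short labels and linear radius, was previously known.

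Section~\ref{sec:toric} defines the class of decoders, and Section~\ref{sec:fractal} proves the obstruction. The decoder with counters is described in Section~\ref{sec:counter}. Its behaviour against adversarial errors is the subject of Section~\ref{sec:adversarial}, and random errors are treated in Section~\ref{sec:stochastic}.

\section{The toric code and its renormalisation decoders}
\label{sec:toric}

\subsection{The decoding problem}

Fix $D\geq2$ and let $d=2^k$. The torus of side $d$ is the quotient of the grid graph $\Z^D$ by $d\Z^D$. It has $n=Dd^D$ edges, and we keep multiple edges and loops when $d\leq 2$. An error is a vector $\e\in\F_2^n$, identified with a set of edges, and $\wt(\e)$ is its weight. Its syndrome $\sigma(\e)$ is the set of its vertices of odd degree, which we call \emph{defects}. A \emph{cycle} is a set of edges without defects. For $D=2$ this describes either type of error in Kitaev's $[[2d^2,2,d]]$ code. For $D=3$ it is the usual model of $d$ rounds of faulty syndrome measurements, with time taken to be periodic \cite{DKLP02,DP14}. Distances are measured in the $\ell_\infty$ norm.

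Let $\kappa_i(\e)$ be the parity of the number of edges of $\e$ that go from $x_i=-1$ to $x_i=0$ in direction $i$, and let $\kappa=(\kappa_1,\ldots,\kappa_D)$. A cycle $\z$ is homologically trivial if and only if $\kappa(\z)=0$. A correction $\he$ with $\sigma(\he)=\sigma(\e)$ therefore succeeds if and only if $\kappa(\he)=\kappa(\e)$. Moreover, a vector with prescribed $\sigma$ and $\kappa$ is obtained by prefix sums along the axes, in $O(n)$ operations and parallel time $O(\log n)$. We may thus regard a decoder as a map that takes $\sigma(\e)$ and returns a guess for $\kappa(\e)$. Its radius $\omega$ is the largest integer such that the guess is right whenever $\wt(\e)\leq\omega$.

On the \emph{bit-flip channel}, edges belong to $\e$ independently with probability $p$. More generally, a random error is \emph{$p$-bounded}, or local stochastic, if $\Pr(S\subset\e)\leq p^{|S|}$ for every set $S$ of edges. The probability of a wrong guess is denoted by $\Pf$.

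\textbf{Lifting.} From Section~\ref{sec:counter} onwards, we lift sets of edges to periodic subsets of the grid $\Z^D\subset\R^D$, while $\wt$ and $\kappa$ still refer to the torus. An edge \emph{lies in} $R\subset\R^D$ if its midpoint does, and $|\e\cap R|$ counts the lifted edges of $\e$ that lie in $R$. A finite cycle of $\Z^D$ crosses every hyperplane $x_i=m-\frac12$, $m\in\Z$, an even number of times. Hence, if a connected component of a lift is a finite cycle, deleting it together with its translates changes neither $\sigma$ nor $\kappa$.

\subsection{Renormalisation decoders}

For $0\leq j\leq k$, let $V_j$ be the set of vertices whose coordinates are all multiples of $2^j$. Thus $V_0$ contains every vertex and $V_k=\{0\}$; this reverses the indexing of \cite{RZ}. The \emph{grid of level $j$} consists of the hyperplanes $x_i=m2^j$, $m\in\Z$. It cuts space into the \emph{cells of level $j$}, which are the cubes $v+[0,2^j]^D$ with lowest corner $v\in V_j$.

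\begin{definition}
\label{def:decoder}
Let $b,r\geq1$ be integers. A \emph{$b$-bit renormalisation decoder of range $r$} computes labels $a_j(v)\in\{0,1\}^b$, for $0\leq j\leq k$ and $v\in V_j$, as follows. The label $a_0(v)$ records whether $v$ is a defect. The label $a_{j+1}(v)$ is a function of the labels $a_j(u)$ of the vertices $u\in V_j$ at distance at most $r2^j$ from $v$. The guess for $\kappa(\e)$ is a function of $a_k(0)$.
\end{definition}

These functions may depend on $k$, $j$, $v$ and the channel, and need not be efficiently computable. A decoder that flips edges locally as it proceeds fits the definition: $D$ bits of each label accumulate the value of $\kappa$ on the flips attributed to its cell. The decoder of \cite{RZ} is of this form with $b=3$. The decoders of \cite{DP10a,DP10b} are also covered when probabilities are stored with fixed precision and the number of message-passing rounds per scale is bounded, since these rounds only increase $r$. The definition does not cover decoders that revisit fine scales before deciding, or that exchange an unbounded number of messages at one scale.

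\section{Fractal-like errors for every renormalisation decoder}
\label{sec:fractal}

\begin{theorem}
\label{thm:obstruction}
Consider a $b$-bit renormalisation decoder of range $r$, and let $\gamma=2^{-5b(2r)^D}$.
\begin{enumerate}
\item[(i)] For every error $\e$, there is a vector $\x$ of weight at most $2d^{1-\gamma}$ such that $\e+\x$ is wrongly decoded. In particular, $\omega<2d^{1-\gamma}$.
\item[(ii)] On the bit-flip channel with $0<p\leq\frac12$, we have $\Pf\geq p^{\,5d^{1-\gamma/2}}$.
\end{enumerate}
\end{theorem}

Fix the decoder and the error $\e$. As in \cite{RZ}, we work inside one minimal non-trivial cycle, namely the set $\Gamma$ of the $d$ edges along the first axis. We look for an almost empty subset and an almost full subset of $\Gamma$ that the decoder cannot tell apart when they are added to $\e$.

A decoder with few labels must confuse some patterns of slightly different weights. This principle also underlies lower bounds for deterministic approximate counting \cite{A22,W24}. The difficulty here is to compound the confusion over all scales, although neighbouring labels see overlapping regions and we do not control which patterns are confused. We deal with this by building a whole family of confused pairs at each scale, indexed by a real parameter.

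\textbf{Equivalent words.} The vertices of $V_j$ cut $\Gamma$ into paths of length $2^j$, which we call \emph{$j$-intervals}. A subset of a $j$-interval $I$ is a binary word $X$, read from left to right, and $\overline X$ is its complement in $I$. Two words $X,Y$ on $I$ are \emph{equivalent} if, for every $Z\subset\Gamma\setminus I$, the errors $\e+Z+X$ and $\e+Z+Y$ produce the same labels at all vertices of $V_j$. This is an equivalence relation. If two words on an interval of higher level are equivalent on each of its $j$-intervals, then they are equivalent. Indeed, we can exchange the pieces one at a time, and the labels of level $j$ determine all later labels.

Let $M=2^t$ be the least power of $2$ greater than $4r$, and put
\[ N=2^{b(2r)^D},\qquad \delta=\frac1{8N^2},\qquad \rho_j=\Bigl(M-\frac\delta4\Bigr)^{j/t}. \]

\begin{lemma}
\label{lem:pairs}
Let $j\leq k$ be a non-negative multiple of $t$. For every $j$-interval and every $\theta\in\R$, there are equivalent words $X,Y$ on this interval that have the same last letter and satisfy
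\[ \wt(X)\leq\rho_j\exp(\theta),\qquad \wt(\overline Y)\leq\rho_j\exp(-\theta). \]
\end{lemma}

\begin{proof}
For $j=0$, take $X=Y=1$ if $\theta\geq0$ and $X=Y=0$ otherwise. Suppose the statement holds at level $j$. Fix $\theta$ and a $(j+t)$-interval, made of the $j$-intervals $I_0,\ldots,I_{M-1}$. Write $X_i(\cdot)$ and $Y_i(\cdot)$ for the words on $I_i$ given by the induction hypothesis. We measure lengths in units of $2^j$ and place the origin so that $I_i=[i,i+1]$.

A label of level $j$ depends only on syndrome bits at distance at most $r(1-2^{-j})<r$. Changing the word on $I_{2r}$ can therefore only affect the labels in the set $U$ of vertices of $V_j$ at distance less than $r$ from $I_{2r}$. These vertices have first coordinate in $\{r+1,\ldots,3r\}$, and $|U|\leq(2r)^D$. In turn, the labels in $U$ depend on no edge of $\Gamma$ outside $I_1,\ldots,I_{4r-1}$.

For each $s\in\{0,\delta,\ldots,N\delta\}$, put the word $X_{2r}(\theta+s)$ on $I_{2r}$ and the word $X_i(\theta)$ on every other $I_i$ with $1\leq i\leq 4r-1$. This determines the labels in $U$. There are at most $N$ ways of labelling $U$, so two values $s<s'$ give the same labels.

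We now use $I_{4r}$, which these labels do not see, to recentre the pair. Let $\bar s=(s+s')/2$ and define
\[ \theta_{2r}=\theta+s,\qquad \theta'_{2r}=\theta+s',\qquad \theta_{4r}=\theta'_{4r}=\theta-\bar s, \]
with $\theta_i=\theta'_i=\theta$ for all other $i$. Let $X$, $X'$ and $Y$ be the concatenations of the words $X_i(\theta_i)$, $X_i(\theta'_i)$ and $Y_i(\theta'_i)$ respectively. The words $X$ and $X'$ differ only on $I_{2r}$, and they give the same labels in $U$ whatever surrounds them. They are therefore equivalent. The words $X'$ and $Y$ are equivalent piece by piece. Hence $X$ and $Y$ are equivalent, and they have the same last letter because $\theta_{M-1}=\theta'_{M-1}$.

It remains to bound the weights. We have
\begin{align*}
\wt(X)&\leq\rho_j\exp(\theta)\,\bigl(M-2+\exp(s)+\exp(-\bar s)\bigr),\\
\wt(\overline Y)&\leq\rho_j\exp(-\theta)\,\bigl(M-2+\exp(-s')+\exp(\bar s)\bigr).
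\end{align*}
Since $\exp(x)\leq1+x+x^2$ for $|x|\leq1$, both brackets are at most
\[ M-\frac{s'-s}2+2(N\delta)^2\leq M-\frac\delta2+\frac\delta4=\frac{\rho_{j+t}}{\rho_j}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
We have $M\leq8r$, $t\leq3r$ and $N^3\geq2^{12r^2}\geq768r^2$. It follows that
\[ \frac{\delta}{4Mt}\geq\frac1{768r^2N^2}\geq N^{-5}=\gamma. \]
Apply Lemma~\ref{lem:pairs} with $\theta=0$ to all intervals of level $t\lfloor k/t\rfloor$, and concatenate the words. We obtain $\x,\y\subset\Gamma$ such that $\e+\x$ and $\e+\y$ lead to the same guess, and such that $\x$ and $\y+\Gamma$ both have weight at most
\[ d\Bigl(1-\frac\delta{4M}\Bigr)^{\lfloor k/t\rfloor}\leq 2d\exp(-\gamma k)\leq w,\qquad\text{where } w=2d^{1-\gamma}. \]
The words $\x$ and $\y$ have the same last letter, so $\kappa(\x)=\kappa(\y)$. Adding $\Gamma$ leaves the syndrome unchanged and flips $\kappa_1$. Thus $\e+\x$ and $\e+\y+\Gamma$ lead to the same guess but have different values of $\kappa$. One of them is wrongly decoded, which proves (i).

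We have shown that every error is obtained from a wrongly decoded one by flipping at most $w$ edges of $\Gamma$. Flipping an edge multiplies the probability of an error by at most $1/p$. With $\mu=d^{-\gamma}$, this gives
\[ 1\leq\Pf\sum_{i\leq w}\binom di p^{-i}\leq\Pf\,(\mu p)^{-w}(1+\mu)^d\leq\Pf\,(\mu p)^{-w}\exp(w/2). \]
Let $y=d^{\gamma/2}\geq1$. Using $2\ln y+\frac12\leq y$ and $\ln(1/p)\geq\ln2$, we conclude that
\[ \ln\frac1{\Pf}\leq w\Bigl(\ln\frac1p+2\ln y+\frac12\Bigr)\leq\Bigl(1+\frac1{\ln2}\Bigr)wy\ln\frac1p\leq5d^{1-\gamma/2}\ln\frac1p. \qedhere \]
\end{proof}

Blocks of side $2$ play no special role. For blocks of side $\beta$ and $d=\beta^k$, the same proof, with $2^j$ replaced by $\beta^j$ and $M$ a power of $\beta$, gives both statements with an exponent $\gamma>0$ that also depends on $\beta$.

\section{A renormalisation decoder with counters}
\label{sec:counter}

\subsection{High-level description of the decoder}

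Like the decoder of \cite{RZ}, ours moves the defects from $V_j$ to $V_{j+1}$ at each stage. The fractal errors of \cite{RZ} exploit the fact that edges flipped at one stage look like genuine errors at the next. To prevent this, we give every cell a counter. Informally, it bounds how far an error path can progress through the cell using only edges that the decoder has flipped or has already accounted for.

A defect always moves towards the side where the counters are largest. If they fall short of the length of the move, they are increased by the shortfall. We will see that a shortfall of $m$ proves that there are $m$ genuine errors nearby that have not yet been accounted for. Each genuine error is then paid for at one scale only, so that losses do not multiply from one scale to the next. This accounting is inspired by the growth of clusters in \cite{GW95,DN21} and by the shortcuts of Hutter, Loss and Wootton \cite{HLW15}. The difference is that we forget the clusters and keep a single number per cell.

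\subsection{Precise description of the decoder}

Consider the stage that leads from level $j$ to level $j+1$, and let $L=2^j$. We refer to cells of level $j$ simply as \emph{cells}, and to cells of level $j+1$ as \emph{blocks}. At the start of the stage, all defects are in $V_j$ and each cell carries a non-negative integer counter. All counters are zero at level $0$. For a box $R$ made of cells, $c(R)$ is the sum of their counters.

\textbf{Ranks, windows and halves.} Direction $i$ is \emph{odd} for $v\in V_j$ if $v_i/L$ is odd. The \emph{rank} of $v$ is its number of odd directions, so that $V_{j+1}$ consists of the vertices of rank $0$. The \emph{window} $W(v)$ is the interior of the union of the blocks that contain $v$. It is the open box centred at $v$ with half-width $L$ in the odd directions and $2L$ in the others. Note that every other vertex of $V_j$ in $W(v)$ has larger rank than $v$. For each odd direction, the hyperplane through $v$ orthogonal to it cuts $W(v)$ into two open boxes, which we call \emph{halves} of $v$. Figure~\ref{fig:windows} shows the case $D=2$.

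\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.7]
\fill[black!15] (0,1) rectangle (1,3);
\draw[step=1] (0,1) grid (2,3);
\draw[line width=0.4mm] (0,1) rectangle (2,3);
\draw[line width=1.1mm] (1,2) -- (0,2);
\fill (1,2) circle (5pt);
\node at (0.5,1.5) {$+$}; \node at (1.5,2.5) {$+$};
\fill[black!15] (7,0) rectangle (8,4);
\draw[step=1] (6,0) grid (8,4);
\draw[line width=0.4mm] (6,0) rectangle (8,2);
\draw[line width=0.4mm] (6,2) rectangle (8,4);
\draw[line width=1.1mm] (7,2) -- (8,2);
\fill (7,2) circle (5pt);
\node at (6.5,0.5) {$+$}; \node at (7.5,1.5) {$+$};
\node at (6.5,2.5) {$+$}; \node at (7.5,3.5) {$+$};
\end{tikzpicture}
\caption{Windows of a defect of rank $2$, which has four halves, and of a defect of rank $1$, which has two. The chosen half is shaded and the move is drawn thick. The counters marked $+$ receive the shortfall.}
\label{fig:windows}
\end{figure}

\textbf{Reduction procedure.} A stage consists of $D$ steps, given in Algorithm~\ref{alg:reduction}. Within a step, all decisions use the counters as they were at the start of that step, and ties are broken by a fixed order on the $2D$ oriented directions. The integer $f\geq1$ is the precision of the counters.

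\begin{algorithm}[htbp]
\caption{Reduction procedure from level $j$ to level $j+1$, with $L=2^j$}
\label{alg:reduction}
\begin{algorithmic}[0]
\For{$q=D,D-1,\ldots,1$}
\For{every defect $v$ of rank $q$, in parallel}
\State choose a half $H_v$ of $v$ for which $c(H_v)$ is largest
\State set $m_v\gets\max(0,\,L-c(H_v))$
\State flip the $L$ edges of the segment that starts at $v$ and crosses $H_v$
\State in each block of $W(v)$, add $m_v$ to the counters of the lowest and highest corner cells
\EndFor
\EndFor
\For{every block $B$}
\State give $B$ the counter $\min(c(B),2L)$, rounded up to $f$ significant binary digits
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{counter decoder} runs $k\geq 1$ stages with $f=\lceil\log_2k\rceil+4$, and returns the value of $\kappa$ on the sum of all its flips.

\begin{proposition}
\label{prop:decoder}
Algorithm~\ref{alg:reduction} leaves all defects in $V_{j+1}$. Its first $t$ stages can be carried out with range $2D+2$ and labels of $f+\lceil\log_2(t+1)\rceil+D+1$ bits. In particular, the counter decoder is a renormalisation decoder with $b=2\log_2\log_2d+D+O(1)$.
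\end{proposition}

\begin{proof}
A move takes a defect of rank $q$ to a vertex of rank $q-1$. By induction, all defects have rank at most $q$ at the start of step $q$, and rank $0$ at the end of the stage.

The label of $v$ holds the defect bit of $v$, the counter of the cell with lowest corner $v$, and the value of $\kappa$ on all moves so far that started in $v+[0,2^j)^D$. A counter is at most $2^t$ and has at most $f$ significant digits, so it takes at most $(t+1)2^f$ values. What happens in a closed block during one step depends only on the closed blocks that touch it. Over $D$ steps, it depends on $D$ layers of surrounding blocks, all within distance $(2D+2)L$ of its lowest corner.
\end{proof}

\section{Analysis over the adversarial channel}
\label{sec:adversarial}

Let $K=\max_{1\leq q\leq D}2\binom Dq4^{D-q}$. For $D=2$, we have $K=16$.

\begin{theorem}
\label{thm:radius}
The counter decoder corrects every error $\e$ such that $3^{D-1}(1+\frac87K)\,\wt(\e)<d$. For Kitaev's code, it corrects every error of weight at most $d/58$.
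\end{theorem}

\textbf{Slabs.} A \emph{box of level $j$} is a bounded open box whose faces lie on the grid of level $j$. It is a \emph{slab of direction $i$} if its thickness in direction $i$ is $2^j$. For a box or cell $R$ of level $j$, let $R^+$ be the open box obtained by moving every face outwards by $2^j$. For a set $F$ of edges, consider those of direction $i$ that lie in $R$, and let $\pi_i(F,R)$ be the number of distinct $i$-th coordinates of their midpoints. For a slab of direction $i$ and level $j$, this number is at most $2^j$, with equality if $F$ contains a path that crosses the slab inside it.

The next lemma says that the counters are large enough to cover the flips of the decoder, and small enough to be paid for by genuine errors.

\begin{lemma}
\label{lem:counters}
Run $t$ stages of Algorithm~\ref{alg:reduction} on the syndrome of $\e$. Let $\z$ be the sum of $\e$ and of all the flips, and let $\lambda=(1+2^{1-f})^t$. Then
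\begin{align}
\pi_i(\z,R)&\leq|\e\cap R|+c(R) &&\text{for every slab $R$ of level $t$ and direction $i$,}\label{eq:cover}\\
c(R)&\leq\lambda K\,|\e\cap R^+| &&\text{for every box $R$ of level $t$.}\label{eq:pay}
\end{align}
\end{lemma}

\begin{proof}
Throughout the proof, $\z$ denotes the sum of $\e$ and of the flips made so far. We construct a growing set $F$ of edges of $\Z^D$, initially empty, that contains every edge flipped so far. In particular, $\z\setminus F\subset\e$. The set $F$ is unknown to the decoder and need not be periodic. We maintain the inequality
\begin{equation}
\label{eq:invariant}
\pi_i(F,R)\leq c(R)
\end{equation}
for all slabs $R$ of level $j$ and direction $i$, at the moment when level $j$ is reached. This is clear for $j=0$, and it implies \eqref{eq:cover} for $j=t$.

Consider the stage from level $j$ to level $j+1$. Call a slab of level $j$ and direction $i$ \emph{aligned} if its faces in the other directions lie on the grid of level $j+1$. We show that each step preserves \eqref{eq:invariant} for aligned slabs. A slab of level $j+1$ splits into two aligned slabs, and both sides of \eqref{eq:invariant} are additive under this splitting. So \eqref{eq:invariant} holds for slabs of level $j+1$ whenever it holds for aligned slabs.

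\emph{A shortfall reveals new errors.} Let $v$ be a defect treated in the current step. We claim that $W(v)$ contains at least $m_v$ edges of $\z\setminus F$ at the start of the step. The other vertices of $V_j$ in $W(v)$ have larger rank, so $v$ is the only defect in $W(v)$. The component of $v$ in $\z$ is infinite or contains another defect. It therefore contains a path from $v$ to the boundary of $W(v)$, which we stop at its first boundary vertex. Let $i$ be the direction orthogonal to the face it reaches, and let $R$ be the part of $W(v)$ strictly between this face and the hyperplane $x_i=v_i$.

If $i$ is odd for $v$, then $R$ is a half of $v$. It is an aligned slab and $\pi_i(\z,R)=L$. By \eqref{eq:invariant}, it contains at least $L-c(R)\geq L-c(H_v)$ edges of $\z\setminus F$. If $i$ is not odd, then $R$ is a slab of level $j+1$ and $\pi_i(\z,R)=2L$. The number of edges of $\z\setminus F$ in $R$ is then at least
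\[ 2L-c(R)\geq2L-c(W(v))\geq2\bigl(L-c(H_v)\bigr). \]
This proves the claim. For each $v$, choose $m_v$ such edges, which we say are \emph{charged by $v$}. At the end of the step, add all charged edges and all flipped edges to $F$.

\emph{The inequality is preserved.} Let $R$ be an aligned slab of direction $i$. A block that meets $R$ does so in a full layer of cells, which contains either its lowest or its highest corner cell. Hence every defect $v$ treated in this step whose window meets $R$ increases $c(R)$ by at least $m_v$. The edges that it charges increase $\pi_i(F,R)$ by at most $m_v$, and the other defects charge no edge in $R$. This settles the case where no move of this step has an edge of direction $i$ in $R$.

Suppose instead that the move of $v$ has such an edge. Then $R$ and $H_v$ have the same extent in direction $i$. In any other direction, the extent of $R$ is an open interval with endpoints in $2L\Z$ that contains the coordinate of $v$, so it contains the extent of $W(v)$. Thus $R\supset H_v$. After the step we have $c(R)\geq L$ by the choice of $m_v$, and \eqref{eq:invariant} holds.

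At the end of the stage, \eqref{eq:invariant} therefore holds for all slabs of level $j+1$. If capping lowers the counter of a block in such a slab, then $c(R)\geq2L$ still holds, which is enough. Rounding up can only help. This completes the induction.

\emph{Counting the charges.} A charged edge belongs to $\e$. It enters $F$ at once, so it is charged during only one step of one stage. If this step treats rank $q$, the edge lies in at most $\binom Dq2^{D-q}$ of the windows involved. Each window has $2^{D-q}$ blocks, so each charge accounts for a total increase of $2\cdot2^{D-q}$ in the counters. Every edge of $\e$ thus accounts for a total increase of at most $K$.

Now let $R$ be a box of level $t$. A window that has contributed to a counter in $R$ shares a block with $R$, and is therefore contained in $R^+$. The contributions to $R$ add up to at most $K|\e\cap R^+|$. Capping does not increase a counter, and each of the $t$ roundings multiplies it by at most $1+2^{1-f}$. This proves \eqref{eq:pay}.
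\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
We apply Lemma~\ref{lem:counters} with $t=k$, so that $\lambda\leq\exp(1/8)<8/7$. By periodicity, all cells of level $k$ have the same counter $c$. For a cube made of $m^D$ such cells, \eqref{eq:pay} gives $m^Dc\leq\lambda K(m+2)^D\wt(\e)$. Letting $m$ tend to infinity, we get $c\leq\lambda K\wt(\e)$.

The number of defects on the torus is even and $V_k$ has a single vertex, so $\z$ is a cycle. Suppose that $\e$ is wrongly decoded. Then $\kappa(\z)\neq0$, and the lift of $\z$ has an infinite component. This component contains a path from some cell $Q$ of level $k$ to the boundary of $Q^+$. The path crosses a slab $R\subset Q^+$ made of $3^{D-1}$ cells. By \eqref{eq:cover},
\[ d\leq|\e\cap R|+c(R)\leq3^{D-1}(1+\lambda K)\,\wt(\e). \]
For $D=2$, it remains to note that $3(1+\frac87\cdot16)<58$.
\end{proof}

\section{Analysis over stochastic channels}
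\label{sec:stochastic}

At a constant error rate, a typical error has weight of order $n$, so Theorem~\ref{thm:radius} does not provide a threshold. We now obtain one, and at the same time we treat every precision above a constant.

\begin{theorem}
\label{thm:stochastic}
There are constants $b_0,c_0,p_0>0$, depending only on $D$, with the following property. For all $b\geq b_0$ and $k\geq2$, there is a $b$-bit renormalisation decoder of range $2D+2$ such that, for every $p\leq p_0$ and every $p$-bounded error,
\[ \Pf\leq D\,p^{\,c_0d^{1-2^{-b/4}}}. \]
The same decoder corrects every error of weight less than $c_0d^{1-2^{-b/4}}$.
\end{theorem}

The decoder is a sequence of \emph{passes}. A pass of length $t$ acts on a torus whose side is a multiple of $L=2^t$. It flips edges so that the residual error $\z$ has all its defects in $V_t$. It then forgets everything except these defects and the value of $\kappa$ on the flips made so far. The next pass treats $V_t$ as the vertex set of a torus that is $L$ times smaller. We will show that a pass turns the noise parameter $p$ into $p^{L/A}$, for a constant $A$ independent of $L$. The exponent then loses a factor $A$ per pass rather than per stage.

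\subsection{Renormalising the noise}

Consider any pass. Say that a cell $Q$ of level $t$ is \emph{crossed} if $\z$ contains a path, with all its edges lying in $Q^+$, that joins two consecutive parallel hyperplanes of the grid of level $t$.

\begin{lemma}
\label{lem:coarse}
There is an error $\e'$ on the smaller torus, determined by $\z$, such that $\sigma(\e')=\sigma(\z)$ and $\kappa(\e')=\kappa(\z)$, and such that the lower endpoint of every edge of $\e'$ is the lowest corner of a crossed cell.
\end{lemma}

\begin{proof}
Call a component of the lift of $\z$ \emph{small} if it does not join two consecutive parallel hyperplanes of the grid. The projection of a small component on any axis contains at most one multiple of $L$. The component is thus finite and contains at most one vertex of $V_t$. As its number of defects is even, it is a cycle. Deleting all small components leaves a vector $\z'$ with the same $\sigma$ and $\kappa$ as $\z$.

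The map $x\mapsto\lfloor x/L\rfloor$, taken in each coordinate, sends an edge either to a vertex or to an edge. Let $\e'$ be the sum modulo $2$ of the edges obtained in this way from $\z'$. This operation commutes with taking syndromes, and it identifies $V_t$ with the vertex set of the smaller torus. The edges counted by $\kappa_i$ are exactly those whose images are counted by $\kappa_i$. Hence $\sigma(\e')=\sigma(\z)$ and $\kappa(\e')=\kappa(\z)$.

Finally, the lower endpoint of an edge of $\e'$ is the lowest corner of a cell $Q$ that meets a component of $\z'$. If this component is contained in $Q^+$, then $Q$ is crossed because the component is not small. Otherwise it contains a path from $Q$ to the boundary of $Q^+$, and again $Q$ is crossed.
\end{proof}

Let $Q^*$ be the open cube of side $7L$ with the same centre as $Q$, and let $h=7^D$. A \emph{family of witnesses} for $Q$ is a family of sets of edges lying in $Q^*$, independent of $\e$, such that the lift of $\e$ contains one of these sets whenever $Q$ is crossed.

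\begin{lemma}
\label{lem:witness}
Suppose that $\e$ is $p$-bounded, and that every cell has a family of witnesses $\mathcal S$ with $\sum_{S\in\mathcal S}p^{|S|/h}\leq\zeta$, where $\zeta\leq1$. Then $\e'$ is $\zeta^{1/(13^DD)}$-bounded.
\end{lemma}

\begin{proof}
Let $T$ be a set of edges of the smaller torus. Their lower endpoints are the lowest corners of at least $|T|/D$ cells. On the torus, a cube $Q^*$ meets at most $13^D$ such cubes, itself included. We can thus select greedily at least $|T|/(13^DD)$ of these cells whose cubes have disjoint images in the torus. If $T\subset\e'$, all the selected cells are crossed, and $\e$ contains the image of a witness for each of them. These images are disjoint. An edge of the torus has at most $h$ lifts in $Q^*$, so the image of a witness $S$ has at least $|S|/h$ edges. The union bound over all choices of witnesses gives a factor of at most $\zeta$ for each selected cell.
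\end{proof}

\subsection{Two kinds of passes}

A \emph{counter pass} of length $t\geq1$ starts with zero counters and runs $t$ stages of Algorithm~\ref{alg:reduction} with $f=\lceil\log_2t\rceil+4$.

\begin{lemma}
\label{lem:counter pass}
The following holds for every sufficiently large constant $A$, depending only on $D$. If $\e$ is $p$-bounded with $p\leq L^{-A}$, then after a counter pass $\e'$ is $p^{L/A}$-bounded.
\end{lemma}

\begin{proof}
If $Q$ is crossed, then $\pi_i(\z,R)=L$ for some slab $R\subset Q^+$ of some direction $i$. Lemma~\ref{lem:counters} gives $L\leq(1+2K)|\e\cap R^+|$, and $R^+\subset Q^*$. We may therefore take as witnesses all sets of $m=\lceil L/(1+2K)\rceil$ edges lying in $Q^*$. The sum in Lemma~\ref{lem:witness} is at most $\bigl(D(7L)^Dp^{1/h}\bigr)^m$. Since $L\geq2$ and $p\leq L^{-A}$, this is at most $p^{m/(2h)}$ when $A$ is large. The result follows if moreover $A\geq2h(1+2K)13^DD$.
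\end{proof}

A long counter pass requires weak noise. To reach this regime in a bounded number of passes, we begin with a short pass based on matching in local windows. Such truncated matchings were used by Sang, Zou and Hsieh \cite{SZH24}; see also \cite{DGG26}. Our analysis uses the cluster counting of \cite{KP13,G14}.

\textbf{Matching pass.} Let $L=2^t\geq4$. Order the edges of $\Z^D$ lexicographically by their midpoints. Order the finite sets of edges by size, breaking ties lexicographically on their indicator vectors. This total order $\prec$ is invariant under translations, and $S\prec S'$ if and only if $S\setminus S'\prec S'\setminus S$. For a vertex $u$, let $B(u)$ be the set of vertices within distance $L$ of $u$, and let $E(u)$ be the set of edges with an endpoint in $B(u)$. Let $\he_u$ be the least subset of $E(u)$ whose syndrome agrees with $\sigma(\e)$ on $B(u)$. It exists because $\e\cap E(u)$ is such a subset.

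The pass has two steps. First, an edge with lower endpoint $u$ is flipped if and only if it belongs to $\he_u$. Then every remaining defect in $v+[0,L)^D$, for $v\in V_t$, is moved to $v$ along a fixed path inside this set.

The defect bit at $v\in V_t$, and the value of $\kappa$ on the flips with lower endpoint in $v+[0,L)^D$, depend only on the syndrome within distance $2L\leq3(L-1)$ of $v$. With range $3$, a label of level $j$ can collect all syndrome bits within distance $3(2^j-1)$. The pass can thus be carried out with range $3$ and labels of $(6L)^D$ bits.

\begin{lemma}
\label{lem:matching pass}
There is $p_0\in(0,\frac12]$, depending only on $D$, such that the following holds for every sufficiently large constant $A$, depending only on $D$. If $\e$ is $p$-bounded with $p\leq p_0$, then after a matching pass $\e'$ is $p^{L/A}$-bounded.
\end{lemma}

\begin{proof}
Call a connected set $C$ of edges \emph{dense} if $|C|\geq L/4$ and $|C\cap\e|\geq|C|/4$. Suppose that no dense set lies in $Q^*$. We show that $Q$ is not crossed. Let $u$ be a vertex in the closure of $Q^+$, and let $u'$ be a vertex within distance $L/2$ of $u$. Both $E(u)$ and $E(u')$ lie in $Q^*$.

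The set $\y_u=\he_u+(\e\cap E(u))$ has even degree at every vertex of $B(u)$. If $C$ is one of its components, then $\he_u+C$ also has the required syndrome on $B(u)$. The minimality of $\he_u$ gives $|C\cap\e|\geq|C|/2$, and the same holds for $\y_{u'}$. A component of $\y_u\cup\y_{u'}$ is a union of components of $\y_u$ and of components of $\y_{u'}$, and one of these two families covers at least half of it. At least a quarter of its edges are therefore in $\e$. As it is not dense, it has fewer than $L/4$ edges.

We claim that $\he_u$ and $\he_{u'}$ agree on the edges at $u'$. Otherwise, let $P$ be the non-empty component of $u'$ in $\he_u+\he_{u'}$. The vertices within distance $L/2$ of $u'$ belong to $B(u)\cap B(u')$, and on the edges at these vertices we have $\he_u+\he_{u'}=\y_u+\y_{u'}$. By the previous paragraph, $P$ cannot reach distance $L/2$ from $u'$. So $P$ is a cycle contained in $E(u)\cap E(u')$. Minimality gives $\he_u\prec\he_u+P$, that is, $P\cap\he_u\prec P\cap\he_{u'}$. The minimality of $\he_{u'}$ gives the opposite inequality, and this contradiction proves the claim.

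After the first step, the residual error thus agrees with $\y_u$ on all edges whose lower endpoint is within distance $L/2$ of $u$. Its component through $u$ is therefore that of $\y_u$, which is a possibly empty cycle of fewer than $L/4$ edges. This holds for every $u$ in the closure of $Q^+$. No defect remains there, so the second step flips no edge in $Q^+$, and $Q$ is not crossed.

We may therefore take as witnesses the sets $S\subset C$ with $|S|\geq|C|/4$, where $C$ ranges over the connected sets of at least $L/4$ edges lying in $Q^*$. A connected set of $s$ edges is traced by a walk of length $2s$, so there are at most $(8L)^D(2D)^{2s}$ of them in $Q^*$. Each has $2^s$ subsets, and $8L\leq32^s$ for $s\geq L/4$. If $p_0$ is small enough, the sum in Lemma~\ref{lem:witness} is at most
\[ \sum_{s\geq L/4}\bigl(32^D\cdot8D^2\,p^{1/(4h)}\bigr)^s\leq\sum_{s\geq L/4}\Bigl(\tfrac12\,p^{1/(8h)}\Bigr)^s\leq p^{L/(32h)}. \]
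The result follows for $A\geq32h\,13^DD$.
\end{proof}

\subsection{The trade-off between precision and distance}

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}]
Fix $p_0$ and $A\geq2$ for which Lemmas~\ref{lem:counter pass} and~\ref{lem:matching pass} both hold, and let $\tau=2^{\lfloor b/3\rfloor}$. The decoder starts with a matching pass, whose length $t_1$ is the largest integer such that $(6\cdot2^{t_1})^D\leq b$. It continues with counter passes of lengths
\[ t_2=\lceil b^{1/(2D)}\rceil,\qquad t_3=b,\qquad t_4=t_5=\cdots=\tau. \]
It stops when level $k$ is reached, the last pass being shortened if necessary, and returns the sum of the values of $\kappa$ on the flips of all passes. For $b_0$ large, we have $t_1\geq2$ and $t_2,t_3\leq\tau$. By Proposition~\ref{prop:decoder}, the counter passes need at most $2\lfloor b/3\rfloor+D+6\leq b$ bits. We have thus defined a $b$-bit decoder of range $2D+2$. It does not depend on $p$, and it makes $\nu\leq4+k/\tau$ passes.

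Let $\e^{(0)}=\e$, and let $\e^{(i)}$ be the error obtained from $\e^{(i-1)}$ by pass $i$ and Lemma~\ref{lem:coarse}. Its syndrome is precisely the input of pass $i+1$. Put $\alpha_i=2^{t_1+\cdots+t_i}/A^i$. We claim that $\e^{(i)}$ is $p^{\alpha_i}$-bounded. For $i=1$ this is Lemma~\ref{lem:matching pass}, which applies even if the pass is shortened, since $k\geq2$. As $p\leq\frac12$, Lemma~\ref{lem:counter pass} carries the claim from $i$ to $i+1$ provided that $\alpha_i\geq At_{i+1}$. For $b_0$ large, we have
\[ \alpha_1\geq\frac{b^{1/D}}{12A}\geq At_2,\qquad \alpha_2\geq2^{t_2}\geq Ab,\qquad \alpha_3\geq2^b\geq A\tau, \]
and each later pass of full length multiplies $\alpha_i$ by $2^\tau/A\geq1$. Shortening the last pass only weakens the condition required for it. This proves the claim.

The final error $\e^{(\nu)}$ lives on the torus of side $1$, which has $D$ edges, and $\kappa(\e^{(\nu)})$ is the sum of $\kappa(\e)$ and of the output. The decoder can only fail if $\e^{(\nu)}\neq0$. Hence $\Pf\leq Dp^{\alpha_\nu}$, where
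\[ \alpha_\nu=\frac d{A^\nu}\geq A^{-4}\,d^{\,1-(\log_2A)/\tau}\geq A^{-4}\,d^{\,1-2^{-b/4}} \]
for $b_0$ large. This is the required bound, with $c_0=A^{-4}$. Finally, a wrongly decoded error of weight $w$ has probability $p^w(1-p)^{n-w}$ on the bit-flip channel. Letting $p$ tend to $0$ shows that $w\geq\alpha_\nu$.
\end{proof}

Together, Theorems~\ref{thm:obstruction} and~\ref{thm:stochastic} give the trade-off announced in the introduction. Decoders of fixed precision reach every exponent smaller than $1$, and none reaches the exponent $1$. The precision needed for the latter is as follows.

\begin{corollary}
\label{cor:loglog}
Fix $D\geq2$, $r\geq2D+2$ and $0<p\leq p_0$. For a family of renormalisation decoders of range $r$, with $d\to\infty$, labels of $\Theta(\log\log d)$ bits are necessary and sufficient to obtain $\omega=\Omega(d)$. They are also necessary and sufficient to obtain $\Pf\leq\exp(-\Omega(d))$ on the bit-flip channel of parameter $p$. Both properties are achieved by one decoder that makes $O(n)$ look-ups in precomputed tables of size polylogarithmic in $d$, in $O(\log n)$ parallel rounds.
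\end{corollary}

\begin{proof}
By Theorem~\ref{thm:obstruction}, either property forces $d^\gamma=O(1)$, that is, $\gamma k=O(1)$. This means that $5b(2r)^D\geq\log_2\log_2d-O(1)$. Conversely, for $b=\lceil\max(b_0,4\log_2k)\rceil$ we have $d^{1-2^{-b/4}}\geq d^{1-1/k}=d/2$, so Theorem~\ref{thm:stochastic} gives both properties.

This decoder computes $\sum_j|V_j|=O(n)$ labels in $k$ rounds. Each is a function of $O(b)$ bits, and this function depends only on the level and on which of the $D$ cuts defining $\kappa$ pass through the cell. The tables of all these functions have total size $k\,2^{O(b)}=(\log d)^{O(1)}$.
\end{proof}

\section{Concluding comments}
\label{sec:conclusion}

Our results determine orders of magnitude, and we have not optimised constants. The exponent $\gamma$ of Theorem~\ref{thm:obstruction} is extremely small for ordinary floating-point arithmetic, so the theorem predicts no visible loss at practical code sizes. Likewise, the value of $p_0$ given by our proof is far below the thresholds observed in \cite{DP10a,RZ}. The counter decoder is simple enough to implement, and it would be interesting to simulate it with various reset schedules.

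Two questions remain open. The first is how many bits per cell are needed to bring the radius close to $d/2$. The second concerns the specific rules of Duclos-Cianci and Poulin with exact real arithmetic. Theorem~\ref{thm:obstruction} does not apply to them, and Theorem~\ref{thm:radius} shows that their renormalisation structure alone cannot prevent a linear radius.

\begin{thebibliography}{99}
\small

\bibitem{A22} M.~Ajtai, V.~Braverman, T.~S.~Jayram, S.~Silwal, A.~Sun, D.~P.~Woodruff and S.~Zhou, ``The white-box adversarial data stream model,'' arXiv:2204.09136, 2022.

\bibitem{B26} L.~Bazzi, ``Improved decoding algorithms for surface codes under independent bit-flip and phase-flip errors,'' arXiv:2601.00972, 2026.

\bibitem{BH13} S.~Bravyi and J.~Haah, ``Quantum self-correction in the 3D cubic code model,'' \emph{Phys. Rev. Lett.} 111, 200501, 2013.

\bibitem{DGG26} H.~Dehghani, S.~Gopalakrishnan and M.~Gullans, ``Error-adaptive quasi-local decoding of the toric code,'' arXiv:2608.27740, 2026.

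\bibitem{DN21} N.~Delfosse and N.~H.~Nickerson, ``Almost-linear time decoding algorithm for topological codes,'' \emph{Quantum} 5, 595, 2021.

\bibitem{DKLP02} E.~Dennis, A.~Kitaev, A.~Landahl and J.~Preskill, ``Topological quantum memory,'' \emph{J. Math. Phys.} 43, 4452--4505, 2002.

\bibitem{DP10a} G.~Duclos-Cianci and D.~Poulin, ``Fast decoders for topological quantum codes,'' \emph{Phys. Rev. Lett.} 104, 050504, 2010.

\bibitem{DP10b} G.~Duclos-Cianci and D.~Poulin, ``A renormalization group decoding algorithm for topological quantum codes,'' arXiv:1006.1362, 2010.

\bibitem{DP14} G.~Duclos-Cianci and D.~Poulin, ``Fault-tolerant renormalization group decoder for Abelian topological codes,'' arXiv:1304.6100, 2013.

\bibitem{GW95} M.~X.~Goemans and D.~P.~Williamson, ``A general approximation technique for constrained forest problems,'' \emph{SIAM J. Comput.} 24, 296--317, 1995.

\bibitem{G14} D.~Gottesman, ``Fault-tolerant quantum computation with constant overhead,'' \emph{Quantum Inf. Comput.} 14, 2014.

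\bibitem{HLW15} A.~Hutter, D.~Loss and J.~R.~Wootton, ``Improved HDRG decoders for qudit and non-Abelian quantum error correction,'' \emph{New J. Phys.} 17, 035017, 2015.

\bibitem{K03} A.~Kitaev, ``Fault-tolerant quantum computation by anyons,'' \emph{Ann. Phys.} 303, 2--30, 2003.

\bibitem{KP13} A.~A.~Kovalev and L.~P.~Pryadko, ``Fault tolerance of quantum low-density parity check codes with sublinear distance scaling,'' \emph{Phys. Rev. A} 87, 020304, 2013.

\bibitem{L25} E.~Lake, ``Fast offline decoding with local message-passing automata,'' arXiv:2506.03266, 2025.

\bibitem{RZ} W.~Rozendaal and G.~Z\'emor, ``Analysis of the error-correcting radius of a renormalisation decoder for Kitaev's toric code,'' arXiv:2309.12165, 2023.

\bibitem{SZH24} S.~Sang, Y.~Zou and T.~H.~Hsieh, ``Mixed-state quantum phases: renormalization and quantum error correction,'' \emph{Phys. Rev. X} 14, 031044, 2024.

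\bibitem{S26} V.~Scavino Alfaro, ``Local processing separates communication from data access in modular surface codes,'' arXiv:2612.08578, 2026.

\bibitem{SBL26} N.~Selub, A.~Bhardwaj and E.~Lake, ``Local decoders for fault-tolerant quantum computation and translation-invariant stabilizer codes,'' arXiv:2609.11457, 2026.

\bibitem{TY25} Y.~Takada and H.~Yamasaki, ``Doubly-polylog-time-overhead fault-tolerant quantum computation by a polylog-time parallel minimum-weight perfect matching decoder,'' preprint, 2025.

\bibitem{W24} Y.~Wang, ``Tight streaming lower bounds for deterministic approximate counting,'' arXiv:2406.12149, 2024.

\bibitem{W15} J.~R.~Wootton, ``A simple decoder for topological codes,'' arXiv:1310.2393, 2013.

\bibitem{YLY26} S.~Yoshida, E.~Lake and H.~Yamasaki, ``Proof of a finite threshold for the union-find decoder,'' arXiv:2602.20238, 2026.

\end{thebibliography}

\end{document}
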